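\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\top}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hnu}{\widehat{\nu}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{\Large How High Can the Second Ascent Go?\\ The Sharpe Ratio of the Pseudoinverse Portfolio in an Arbitrary Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

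\begin{abstract}
We determine the out-of-sample Sharpe ratio of the pseudoinverse mean-variance portfolio with no restriction on the covariance matrix, the direction of the mean, or the number of assets $N$ relative to the sample size $T$. The formula needs only finite variances when $N=O(T)$, and four moments in general. Neither requirement can be relaxed. From it we derive a sharp ceiling on the ``second ascent''. If $\rho=N/T>1$ and $\sqrt\theta$ is the theoretical Sharpe ratio, then asymptotically no market yields more than $\theta\sqrt{\rho(\rho-1)/\{1+\theta(\rho^2-\rho+1)\}}$. We identify the markets that reach this ceiling, and give a necessary and sufficient condition for the estimated portfolio to earn the full theoretical Sharpe ratio.
\end{abstract}

\noindent{\bf Keywords:} Benign Overfitting, Double Descent, Heavy Tails, Mean-Variance Portfolio Optimization, Moore--Penrose Inverse, Random Matrix Theory

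\section{Introduction}

A model with more parameters than observations can predict better than a smaller one \citep{belkin}. For linear regression, the size of this effect and the conditions behind it are well understood \citep{bartlett,hastie}. Portfolio choice raises the same questions, with assets in the role of parameters.

\citet{lyz} study the portfolio obtained by applying the pseudoinverse of the sample covariance matrix to the sample mean. Their main result, Theorem~3 of their paper, gives its limiting Sharpe ratio and shows that performance recovers once the number of assets $N$ passes the sample size $T$. The theorem concerns a specific market. There is one factor of bounded strength, idiosyncratic variances are equal, and there are no alphas. Returns have four moments, and $N/T$ tends to a positive finite limit other than one. This leaves open whether another market could give a higher second ascent, and what happens when assets far outnumber observations.

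This paper settles both questions. Our first result is a formula for the Sharpe ratio along any sequence of markets whose theoretical Sharpe ratio is bounded. Factors may be of any number and strength, alphas are allowed, and $N$ may equal $T$ or grow arbitrarily faster. In this generality the Sharpe ratio need not settle at a constant. We show that its remaining randomness comes from a single quadratic form in the sample mean.

Our second result shows that the moment conditions of the formula are sharp. Finite variance is enough exactly when $N=O(T)$. A return distribution obeys the formula for every growth rate of $N$ exactly when its fourth moment is finite.

The last two results describe the benefit of complexity. For each $N/T>1$ we find the largest Sharpe ratio that any market can deliver. It is reached only when almost all eigenvalues are nearly equal and the risk premium is carried by much larger ones. We then characterize the markets in which estimation error costs nothing asymptotically. In the single-factor market, $N/T$ must diverge and the factor strength must grow faster than $\sqrt{N/T}$.

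\subsection{Contribution and Literature Review}

The closest work is \citet{lyz}, whose Sharpe ratio theorems are special cases of Theorem~\ref{thm:law}. For $N<T$, estimation risk is studied by \citet{kan} and \citet{elkaroui}. \citet{rubio} and \citet{meng} treat portfolios with explicit shrinkage. \citet{chang} analyze the minimum-norm portfolio with zero in-sample variance, allowing $N\gg T$. They stress that it differs from the pseudoinverse portfolio, and they leave the mean-variance problem to future work. The spherical case has an older counterpart in discriminant analysis \citep{raudys}.

We also draw on random matrix theory. \citet{bodnar} find the limits of weighted traces of powers of the Moore--Penrose inverse, for well-conditioned covariances, $4+\varepsilon$ moments and $N/T\to\rho\in(1,\infty)$; see also \citet[Equation~(1.2)]{hong}. Under those conditions their result gives the numerator of our formula, and we follow them in passing from the ridge inverse to the pseudoinverse by differentiation. Approximations to ridge resolvents and their products appear in \citet{ekk} and \citet{stark}. Dimension-free versions for light-tailed data are due to \citet{cm} and \citet{cheng}.

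In a well-conditioned, light-tailed market with $N$ proportional to $T$, our formula could be derived from such approximations, so its novelty lies outside that case. At the interpolation threshold, the mean and volatility of the unnormalized portfolio both diverge. When $N\gg T$, both may vanish. Approximations with additive error determine their ratio in neither case, and each needs a separate argument. To our knowledge, the formula for unrestricted $N$, its moment thresholds, the ceiling and the efficiency criterion are new. The criterion plays the role for this portfolio that the effective-rank conditions of \citet{bartlett} play in regression.

\subsection{Organization}

Section~\ref{sec:setup} describes the portfolio and Section~\ref{sec:results} states the theorems. Section~\ref{sec:explain} interprets them, and Section~\ref{sec:us} applies the ceiling to published figures for U.S. equities. Section~\ref{sec:end} lists open problems. The proofs are in the supplementary material.

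\section{Problem Setup}\label{sec:setup}

\subsection{Portfolio model and clairvoyant Sharpe ratio}

The excess returns of $N$ assets have mean $\mu$ and positive definite covariance matrix $\Sigma$. The optimal portfolio is proportional to $\Sigma^{-1}\mu$. Its Sharpe ratio, called clairvoyant by \citet{lyz}, is $\sqrt\theta$, where
\[
\theta=\|\nu\|^2,\qquad \nu=\Sigma^{-1/2}\mu .
\]

\subsection{Estimation strategy and performance metric}

Let $\widehat\mu$ and $\widehat\Sigma$ be the sample mean and centered sample covariance matrix of returns $r_1,\dots,r_T$. Put $\hnu=\Sigma^{-1/2}\widehat\mu$.

\begin{definition}[Pseudoinverse Portfolio]
With $^+$ denoting the Moore--Penrose inverse, the portfolio and its out-of-sample Sharpe ratio are
\[
\widehat\omega=\widehat\Sigma^{+}\widehat\mu,\qquad
SR=\frac{\widehat\omega\T\mu}{\sqrt{\widehat\omega\T\Sigma\,\widehat\omega}} .
\]
\end{definition}

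Ratios with zero denominator are set to zero. Scaling $\widehat\omega$ to a risk target does not change $SR$, and $|SR|\le\sqrt\theta$ always.

\section{Theoretical Results}\label{sec:results}

All limits are taken as $T\to\infty$. The dimensions, parameters and distributions may depend on $T$ in any way that the assumptions allow.

\subsection{Assumptions}

\begin{assumption}[Return Model]\label{as:model}
We have $r_t=\mu+Ly_t$, where $L$ is an $N\times m$ matrix and $LL\T=\Sigma$. The vectors $y_1,\dots,y_T$ are i.i.d. Their coordinates are independent, with mean zero and variance one, and the squares $y_{1j}^2$ are uniformly integrable over $j$ and $T$.
\end{assumption}

Uniform integrability is automatic when all coordinates follow one fixed distribution, or when fourth moments are bounded. Since $m$ may exceed $N$, models with separate factor and idiosyncratic shocks are included.

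\begin{assumption}[Bounded Scale]\label{as:scale}
$\theta$ is bounded above.
\end{assumption}

\begin{assumption}[Dimension or Moments]\label{as:mom}
Either $N=O(T)$, or $\sup_{T,j}\E y_{1j}^4<\infty$.
\end{assumption}

\subsection{Asymptotic results for an arbitrary market}

If $N>T$, let $\kappa>0$ be the unique solution of $\Tr\Sigma(\Sigma+\kappa I)^{-1}=T$. If $N\le T$, let $\kappa=0$. Define
\[
P=\Sigma(\Sigma+\kappa I)^{-1},\qquad q_k=\frac1T\Tr P^k,\qquad \theta_k=\nu\T P^k\nu,\qquad d=1-q_2 .
\]
For $N>T$ put $a=(q_2-q_3)/d$ and $b=(q_2-2q_3+q_4)/d$. For $N\le T$ put $a=b=0$. Finally, let
\[
W=P^2\bigl[(P-aI)^2+(a^2+b)I\bigr].
\]

\begin{theorem}[Sharpe ratio]\label{thm:law}
Under Assumptions \ref{as:model}--\ref{as:mom},
\begin{equation}\label{eq:law}
SR-\frac{\sqrt d\;\theta_2}{\sqrt{\hnu\T W\hnu}}\longrightarrow0\quad\text{in probability.}
\end{equation}
If $N=O(T)$, then $\hnu\T W\hnu$ may be replaced by its mean $V=\nu\T W\nu+T^{-1}\Tr W$.
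\end{theorem}

For $N/T\to\rho\le1$ and fixed $\theta>0$ the limit is $\theta\sqrt{(1-\rho)/(\theta+\rho)}$, now including $\rho=1$. In the single-factor market, $\Sigma$ is proportional to $I+\phi vv\T$ for a unit vector $v$, and $\mu$ is parallel to $v$. For fixed $\phi$ and $\rho>1$ we get $d\to1-1/\rho$, $a\to1/\rho$ and $b\to(\rho-1)/\rho^2$. The limit is then
\[
\frac{\theta\sqrt{\rho(\rho-1)}}{\sqrt{s^4+\theta\rho s^2+\theta(\rho-s)^2}},\qquad s=\frac{\rho+\phi}{1+\phi}.
\]
This is Theorem~3 of \citet{lyz}, obtained here without their fourth-moment condition.

\begin{remark}
For larger $N$ the sample mean must stay in the denominator. Let $N=T^2$, and let $\Sigma$ have eigenvalues $N,T^{3/4},1,\dots,1$. Let $\nu$ lie along the second eigenvector, with $\theta>0$ fixed. The two largest eigenvalues of $P$ are asymptotic to $1$ and $T^{-1/4}$. Under four moments, \eqref{eq:law} shows that $SR$ converges in distribution to $\theta/\sqrt{\theta+g^2}$, with $g$ standard normal. Here $g$ is the standardized error in the sample premium of the strong, unpriced factor.
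\end{remark}

\subsection{Sharpness of the moment conditions}

Both halves of Assumption~\ref{as:mom} are tight, even with one factor. Consider the market
\begin{equation}\label{eq:market}
\epsilon=\frac{T}{N-1},\qquad \Sigma=\diag(\sqrt\epsilon,\epsilon,\dots,\epsilon),\qquad L=\Sigma^{1/2},\qquad \nu=(1,0,\dots,0)\T,
\end{equation}
where all $y_{tj}$ follow one fixed distribution with mean zero and variance one.

\begin{theorem}[Moment thresholds]\label{thm:mom}
In the market \eqref{eq:market}, the ratio in \eqref{eq:law} tends to $1/\sqrt3$ in probability whenever $N/T\to\infty$. However:
\begin{enumerate}
\item[(a)] For every distribution with infinite fourth moment, there is a sequence $N$ with $N/T\to\infty$ along which $SR\to0$ in probability.
\item[(b)] For every sequence $N$ with $N/T\to\infty$, there is a distribution for which $SR\to0$ in probability along a subsequence.
\end{enumerate}
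\end{theorem}

Thus a heavy tail that has no effect at any fixed $N/T$ can remove the entire Sharpe ratio when $N/T$ diverges.

\subsection{The height of the second ascent}

For $\rho>1$ define
\[
\overline{SR}(\theta,\rho)=\theta\sqrt{\frac{\rho(\rho-1)}{1+\theta(\rho^2-\rho+1)}} .
\]

\begin{theorem}[Sharp ceiling]\label{thm:ceil}
Let Assumptions \ref{as:model} and \ref{as:scale} hold, and let $N>T$. Then
\[
SR\le\overline{SR}(\theta,N/T)+o_P(1).
\]
Suppose also that $\liminf\theta>0$ and $N/T\to\rho\in(1,\infty)$. Then $SR-\overline{SR}(\theta,\rho)\to0$ in probability if and only if $q_2\to1/\rho$ and $\theta_2/\theta\to1$.
\end{theorem}

The single-factor market with $\phi\to\infty$ meets both conditions, so the ceiling is attained for every $\theta$ and $\rho$. No arrangement of factors, alphas or idiosyncratic risks does better. In particular, earning a fraction $f\in(0,1)$ of $\sqrt\theta$ in the limit requires
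\begin{equation}\label{eq:need}
\rho(\rho-1)\ \ge\ \frac{f^2}{1-f^2}\cdot\frac{1+\theta}{\theta}.
\end{equation}
Full efficiency with $N>T$ therefore requires $N/T\to\infty$. The last theorem says exactly when it occurs.

\begin{theorem}[Benign complexity]\label{thm:eff}
Let Assumptions \ref{as:model}--\ref{as:mom} hold, with $N>T$ and $\liminf\theta>0$. Then $SR/\sqrt\theta\to1$ in probability if and only if
\begin{equation}\label{eq:eff}
\frac{\theta\,\theta_4}{\theta_2^2}\to1,\qquad \frac{q_2}{\theta_2}\to0,\qquad \frac{q_4}{\theta_2^2}\to0 .
\end{equation}
\end{theorem}

\section{Explanation: Eigen-Analysis}\label{sec:explain}

Let $\tau_j$ be the eigenvalues of $\Sigma$. The eigenvalues of $P$ are $p_j=\tau_j/(\tau_j+\kappa)$, and the coordinates of $\nu$ in the eigenbasis are the Sharpe ratios of the eigen portfolios. The numerator of \eqref{eq:law} shows that the estimator, in effect, multiplies the optimal position in eigen portfolio $j$ by $p_j^2$.

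The first condition in \eqref{eq:eff} says that all priced directions receive nearly the same multiplier. The second and third say that the noise from the sample covariance matrix and from the sample mean, respectively, is small relative to the retained premium. Take the single-factor market with $N/T\to\infty$. Its idiosyncratic directions have $p_j\sim T/N$, so $\theta_2=\theta p_1^2$, $q_2\sim p_1^2/T+T/N$ and $q_4\sim p_1^4/T+(T/N)^3$. Hence \eqref{eq:eff} reduces to $p_1^2\gg T/N$, that is, to $\phi\gg\sqrt{N/T}$.

For $N>T$ we have $q_2-T/N=T^{-1}\sum_j(p_j-T/N)^2$. The first equality condition in Theorem~\ref{thm:ceil} therefore says that all but $o(T)$ eigenvalues are nearly equal. The second says that the premium lies on eigenvalues much larger than $\kappa$.

Finally, $d=T^{-1}\sum_jp_j(1-p_j)$ measures the distance from the interpolation threshold, and $d\to0$ forces $SR\to0$. This can happen far from $N=T$. If $N=2T$, with half the eigenvalues equal to one and half equal to $\tau\to\infty$, then $\kappa=\sqrt\tau$ and $d\to0$. The Sharpe ratio then vanishes whatever the direction of $\mu$.

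\section{An Implication for U.S. Equities}\label{sec:us}

\citet{lyz} use $T=120$ months and calibrate an annual clairvoyant Sharpe ratio of $1.44$, or $\theta\approx0.173$ per month. By \eqref{eq:need}, reaching $95\%$ of this value takes about $1{,}000$ assets even in the most favorable market.

The ceiling can also be inverted. They report a monthly out-of-sample Sharpe ratio of $0.41$ at $N=684$. Solving $\overline{SR}(\theta,5.7)\ge0.41$ gives an annual clairvoyant Sharpe ratio of at least about $1.57$, with no assumption on the factor structure. This is only an illustration. It treats an asymptotic bound as exact and ignores sampling error in the reported figure, which is comparable to the gap between $1.57$ and $1.44$.

\section{Conclusion and Future Work}\label{sec:end}

We have given the Sharpe ratio of the pseudoinverse portfolio in an arbitrary market, its largest possible value for $N>T$, and the exact conditions for efficiency. We prove no rate of convergence, and we assume serial independence and a bounded $\theta$. Removing these limitations is left open. So is the exact growth rate of $N$ permitted by a moment of order strictly between two and four.

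\newpage
\appendix
\numberwithin{equation}{section}
\section*{Supplementary Material}

\section{Notation and Representation of the Portfolio}

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The constants $c,C>0$ do not depend on $T$. The abbreviation w.h.p.\ means with probability tending to one.

Let $U=\Sigma^{-1/2}L$, so that $UU\T=I$. Let $x_t=Uy_t$, with sample mean $\bar x$, so that $\hnu=\nu+\bar x$. Let $X$ have rows $x_t\T/\sqrt T$, and put
\[
e=T^{-1/2}(1,\dots,1)\T,\qquad H=I-ee\T,\qquad Z=HX,\qquad S=Z\T Z .
\]
Note that $\bar x=X\T e$. We also write
\[
\av F=\E\,\hnu\T F\hnu=\nu\T F\nu+\tfrac1T\Tr F,\qquad \hV=\hnu\T W\hnu,\qquad \beta^2=\theta_4+q_4+q_2^2 .
\]
As in \citet{pav}, we handle the sample mean by adding a constant coordinate. Let $\tx_t=(1,x_t\T)\T$ and $\tilde S=T^{-1}\sum_t\tx_t\tx_t\T$. Let $\tilde S_t$ be the same sum without its $t$-th term.

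For any positive multiple $\Lambda$ of $\Sigma$, set
\[
G=Z\Lambda Z\T,\qquad A=\Lambda Z\T G^+,\qquad M=AA\T,\qquad z=A\T\hnu,\qquad w=Az .
\]
Only $G$ depends on the multiple chosen. The identity $(B\T B)^+=B\T\{(BB\T)^+\}^2B$, applied to $B=Z\Lambda^{1/2}$, shows that $w$ is a positive multiple of $\Sigma^{1/2}\widehat\omega$. Since $Zw=z$, we have
\begin{equation}\label{eq:rep}
SR=\frac{\nu\T w}{\|w\|},\qquad w\T Sw=\hnu\T w=\|z\|^2,\qquad w\T\Lambda^{-1}w=z\T G^+z .
\end{equation}
For $\lambda>0$ let $\Gamma(\lambda)=(\Lambda^{-1}+S/\lambda)^{-1}=\Lambda-\Lambda Z\T(G+\lambda I)^{-1}Z\Lambda$. As $\Lambda Z\T=AG$,
\begin{equation}\label{eq:diff}
M_{\lambda,\lambda'}:=\frac{\Gamma(\lambda)-\Gamma(\lambda')}{\lambda-\lambda'}=A\,G^2(G+\lambda I)^{-1}(G+\lambda'I)^{-1}A\T\preceq M .
\end{equation}

\section{Lemmas}

Assumptions \ref{as:model} and \ref{as:scale} are in force throughout this section.

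\begin{lemma}[Quadratic forms]\label{lem:qf}
Let $x$ be one of $x_1$, $\sqrt T\bar x$ and $\tx_1$, and let $B$ be deterministic.
\begin{enumerate}
\item[(a)] The variables $x\T Bx$ with $\|B\|_*\le1$ are uniformly integrable.
\item[(b)] If $\|B\|_*=O(1)$ and $\|B\|\to0$, then $\E|x\T Bx-\Tr B|\to0$.
\item[(c)] If fourth moments are bounded, then $\Var(x\T Bx)\le C\|B\|_F^2$ and $\E\|Bx\|^4\le C\|B\|_F^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $x_1$ and $\sqrt T\bar x$ are images of a vector $y$ of independent coordinates under a matrix with orthonormal rows, so it suffices to treat $y$. Part (c) follows by expanding the square. For (a) and (b), split the symmetric part of $B$ into its positive and negative parts, so that we may assume $B\succeq0$. Given $\varepsilon>0$, truncate and recenter each coordinate to write $y=y'+y''$. Here $y'$ has bounded centered coordinates, and $y''$ has centered coordinates of variance at most $\varepsilon$. By Cauchy--Schwarz, $\E|y\T By-y'^{\top}By'|\le C\sqrt\varepsilon\Tr B$. Also $\Var(y'^{\top}By')\le C_\varepsilon\|B\|\Tr B$. These two bounds give (a) and (b). The constant coordinate of $\tx_1$ adds only a constant and a centered linear form of variance at most $4\|B\|^2$.
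\end{proof}

Call a random vector $u$, with companions $u_1,\dots,u_T$, \emph{stable} if the following hold. The vector $u$ is a symmetric function of the observations. Each $u_t$ is one and the same symmetric function of the observations other than the $t$-th. Finally, $\max_t\|u_t\|=O_P(1)$ and $\|u-u_1\|=o_P(1)$.

\begin{lemma}[Leave-one-out averages]\label{lem:lln}
Let $u$ and $v$ be stable. Let $\psi_t\in[0,1]$ satisfy $\max_t\E|\psi_t-s|\to0$, where $s=s_T$ is deterministic. Then
\[
\frac1T\sum_t\psi_t(x_t\T u_t)(x_t\T v_t)=s\,u\T v+o_P(1).
\]
The same holds with $\tx_t$ in place of $x_t$.
\end{lemma}

\begin{proof}
By projecting all the vectors onto a large ball, we may assume that they are bounded. The variables $g_t=(x_t\T u_t)(x_t\T v_t)-u_t\T v_t$ are then uniformly integrable by Lemma~\ref{lem:qf}(a), so $\psi_t$ may be replaced by $s$. Since $\E|u_t\T v_t-u\T v|\to0$, it remains to show that $\E|T^{-1}\sum_tg_t|\to0$. By exchangeability, this is at most $\E|k^{-1}\sum_{t\le k}g_t|$ for any fixed $k$.

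Let $\E_t$ integrate out observation $t$, and put $u^\circ=\E_1\cdots\E_ku$. Then
\[
\|u-u^\circ\|_{L^2}\le\sum_{t\le k}\|u-\E_tu\|_{L^2}\le\sum_{t\le k}\|u-u_t\|_{L^2}\to0 .
\]
For $t\le k$ the vector $u_t-u^\circ$ is independent of $x_t$, so $x_t\T(u_t-u^\circ)\to0$ in $L^2$. The same holds for $v$. We may therefore replace $u_t,v_t$ by $u^\circ,v^\circ$ in $g_1,\dots,g_k$. Given the other observations, these variables are then i.i.d., centered and uniformly integrable. By truncation, their average tends to zero in $L^1$ as $k\to\infty$, uniformly in $T$.
\end{proof}

The proof of part (a) below adapts the conditioning and projection ideas of \citet{tikh}. Part (b) ends with the small-ball method of \citet{km}. We use the standard symmetrization, contraction and bounded differences inequalities, and Talagrand's inequality: a convex $\ell$-Lipschitz function of independent signs differs from its median by more than $u$ with probability at most $4e^{-u^2/(16\ell^2)}$. See \citet{blm}.

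\begin{lemma}[Smallest eigenvalues]\label{lem:low}
Fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\Lambda\succeq0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with $\sum_{j>T}\min(\lambda_j,1)\ge\delta T$. Then $X\Lambda X\T\succeq cI$ w.h.p.
\item[(b)] Let $\Omega\succeq0$ have order $N+1$, with $\Tr(I+\Omega)^{-1}\le(1-\delta)T$. Then w.h.p.\ $\Omega+\tilde S_t\succeq cI$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split the observations into at most $2/\varepsilon$ blocks of size at most $\varepsilon T$, where $\varepsilon$ is chosen below. Fix a block $J$. Let $Y$ have rows $y_t\T$, $t\in J$, and let $\Pi$ project onto the orthogonal complement of $\{\Lambda^{1/2}x_t:t\notin J\}$. By interlacing, the $j$-th eigenvalue of $\Lambda^{1/2}\Pi\Lambda^{1/2}$ is at least $\lambda_{j+T}$. Hence $U\T\Lambda^{1/2}\Pi\Lambda^{1/2}U\succeq B$ for some $B$ that is independent of $Y$ and satisfies $0\preceq B\preceq I$ and $\Tr B=\delta T$. For all $v\in\mathbb R^T$,
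\[
v\T X\Lambda X\T v\ge\|\Pi\Lambda^{1/2}X\T v\|^2\ge T^{-1}\|B^{1/2}Y\T v_J\|^2 .
\]
Summing over blocks, it suffices to bound the least singular value of $T^{-1/2}B^{1/2}Y\T$ from below w.h.p., given $B$.

The matrix $Y$ has the law of $\frac12(Y'+Y'')+\frac12\sigma\circ(Y'-Y'')$, where $Y',Y''$ are independent copies, $\sigma$ is a matrix of independent signs, and $\circ$ is the entrywise product. Let $s_{tj}=\frac12(Y'-Y'')_{tj}$ if this has modulus at most $K$, and $s_{tj}=0$ otherwise. Choose $K$ so that $\E s_{tj}^2\ge1/4$. By Hoeffding's inequality, w.h.p.\ $\sum_jB_{jj}s_{tj}^2\ge\delta T/8$ for all $t\in J$. On this event, condition on everything except the signs at which $s_{tj}\neq0$. Our matrix becomes $F+\Xi$, where $F$ is fixed and $\Xi=T^{-1/2}B^{1/2}(\sigma\circ s)\T$.

For a unit vector $v$ and a fixed $f$, the norm $\|f+\Xi v\|$ is convex and $KT^{-1/2}$-Lipschitz in the signs. Its second moment is $\|f\|^2+\E\|\Xi v\|^2$, and $\delta/8\le\E\|\Xi v\|^2\le K^2$. By Talagrand's inequality, outside an event of probability $Ce^{-c_1T}$,
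\[
\|\Xi v\|\le K+1,\qquad \|(F+\Xi)v\|\ge\sqrt\delta/4 .
\]
For small $\varepsilon$, a union bound over a $\frac12$-net of size $5^{\varepsilon T}$ gives $\|\Xi\|\le K_1:=2K+2$ w.h.p. Unit vectors with $\|Fv\|>K_1+1$ then satisfy $\|(F+\Xi)v\|\ge1$. The other unit vectors lie in a ball of radius $2K_1+1$ for the norm $K_1\|v\|+\|Fv\|$. In that norm they have a $\sqrt\delta/8$-net of size at most $K_2^{\varepsilon T}$. The constants $c_1$ and $K_2$ do not depend on $\varepsilon$. So for small $\varepsilon$ a second union bound gives $\|(F+\Xi)v\|\ge\sqrt\delta/8$ for all unit $v$, w.h.p.

(b) Let $T_1=\lceil(1-\delta/2)T\rceil$ and $S'=T^{-1}\sum_{t\le T_1}\tx_t\tx_t\T$. Fix $\eta\in(0,1)$, and put $R=(\Omega+\eta I+S')^{-1}$ and $r=T^{-1}\Tr R\le1/\eta$. Deleting one observation changes $r$ by at most $1/(\eta T)$, so $r-\E r=o_P(1)$. The Sherman--Morrison formula and Lemma~\ref{lem:qf}(b) give
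\[
T^{-1}\E\Tr RS'=(1-\delta/2)\,\E\frac r{1+r}+o(1).
\]
The function $S'\mapsto\Tr RS'$ is concave and increasing, and $\E S'\preceq I$. By Jensen's inequality the left side is at most $1-\delta$. Thus $r\le2(1-\delta)/\delta+o_P(1)$. So w.h.p.\ $\Tr R'\le2T/\delta$ whenever $R'$ is $R$ or one of its $T_1$ leave-one-out versions.

Condition on the first $T_1$ observations, and let $\mathcal V=\{v:\|v\|=1,\ v\T R'^{-1}v\le c_2\}$. By Lemma~\ref{lem:qf}(a), $\E\min(|\tx_t\T v|,1)\ge c_0>0$ for all unit $v$. With $T_2=T-T_1$ and independent signs $\sigma_t$,
\[
\E\sup_{v\in\mathcal V}\frac1{T_2}\sum_{t>T_1}\sigma_t\tx_t\T v\le\sqrt{c_2\Tr R'/T_2}\le3\sqrt{c_2}/\delta .
\]
Take $c_2$ small in terms of $c_0$ and $\delta$. Symmetrization, contraction and bounded differences show that, with probability at least $1-e^{-cT}$,
\[
\inf_{v\in\mathcal V}\frac1{T_2}\sum_{t>T_1}\min(|\tx_t\T v|,1)\ge c_0/2 .
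\]
By Cauchy--Schwarz, $T^{-1}\sum_{t>T_1}(\tx_t\T v)^2\ge\delta c_0^2/20$ on $\mathcal V$, even after one term is deleted. A union bound over $R'$ now gives $\Omega+\eta I+\tilde S_t\succeq c_3I$ for all $t$, w.h.p., where $c_3=\min(c_2,\delta c_0^2/20)$. Since $c_3$ does not depend on $\eta$, we may take $\eta=c_3/2$.
\end{proof}

The next lemma uses the classical leave-one-out method \citep{bs}. We prove it because we need it with two moments and no bound on $N$.

\begin{lemma}[Ridge approximations]\label{lem:ridge}
Let $\Omega\succeq0$ have order $N$, and put $P_k=(I+k\Omega)^{-1}$. Suppose that $\Tr P_K\le(1-\delta)T$ for constants $K,\delta>0$. For fixed $\lambda>0$, let $k=k(\lambda)$ solve $k(1-T^{-1}\Tr P_k)=\lambda$. Then w.h.p.\ $\Gamma(\lambda)=(\Omega+S/\lambda)^{-1}$ exists and has norm at most $C$. For fixed $\lambda'\ne\lambda$ and $k'=k(\lambda')$, up to errors $o_P(1)$,
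\begin{gather*}
\nu\T\Gamma(\lambda)\nu\approx\nu\T\Gamma(\lambda)\hnu\approx k\,\nu\T P_k\nu,\qquad \hnu\T\Gamma(\lambda)\hnu\approx k\av{P_k},\\
\hnu\T\Gamma(\lambda)\Gamma(\lambda')\hnu\approx\frac{kk'\av{P_kP_{k'}}}{1-T^{-1}\Tr P_kP_{k'}} .
\end{gather*}
\end{lemma}

\begin{proof}
The function $\lambda/k+T^{-1}\Tr P_k$ is strictly decreasing in $k$, so $k$ is unique, and $\lambda\le k\le\max(K,\lambda/\delta)$. Direct calculation gives
\begin{equation}\label{eq:kid}
kP_k-k'P_{k'}=(k-k')P_kP_{k'},\qquad \lambda-\lambda'=(k-k')\bigl(1-T^{-1}\Tr P_kP_{k'}\bigr).
\end{equation}
Let $\tilde\Omega=\diag(0,\Omega)$, $R=(\lambda\tilde\Omega+\tilde S)^{-1}$ and $R_t=(\lambda\tilde\Omega+\tilde S_t)^{-1}$. An inverse that does not exist is set to zero. By Lemma~\ref{lem:low}(b), w.h.p.\ $R\preceq R_t\preceq C(I+K\tilde\Omega)^{-1}$ for all $t$. These matrices thus have norm $O(1)$ and trace $O(T)$.

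Put $s=\lambda/k$ and $\bar R=(\lambda\tilde\Omega+sI)^{-1}=s^{-1}\diag(1,P_k)$. Then $1+T^{-1}\Tr\bar R=1/s+O(1/T)$. Let $\psi_t=(1+\tx_t\T R_t\tx_t/T)^{-1}$ and $\hat s=(1+T^{-1}\Tr R)^{-1}$. Since $R_t-R$ has rank one, Lemma~\ref{lem:qf}(b) gives $\E|\psi_t-\hat s|\to0$. From $R\tx_t=\psi_tR_t\tx_t$ we get
\begin{equation}\label{eq:res}
\bar R-R=\frac1T\sum_t\psi_tR_t\tx_t\tx_t\T\bar R-sR\bar R .
\end{equation}
Taking traces and applying Lemma~\ref{lem:qf}(b) again,
\[
(\hat s-s)\Bigl(\frac1{s\hat s}-\frac1T\Tr R\bar R\Bigr)=o_P(1).
\]
The second factor is at least $1/s\ge1$, because $\bar R\preceq I/s$. Hence $\hat s=s+o_P(1)$.

Let $u,v$ be bounded deterministic vectors. The vector $Ru$, with companions $R_tu$, is stable, since $(R_1-R)u=\psi_1R_1\tx_1(\tx_1\T R_1u)/T=O_P(T^{-1/2})$. Let primes refer to $\lambda'$. Lemma~\ref{lem:lln} and \eqref{eq:res} give
\[
u\T Rv\approx u\T\bar Rv,\qquad u\T R\tilde SR'u\approx ss'\,u\T RR'u .
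\]
Since $(\lambda-\lambda')R\tilde SR'=\lambda R-\lambda'R'$, these relations and \eqref{eq:kid} yield
\begin{equation}\label{eq:two}
\lambda\lambda'\,u\T RR'u\approx\frac{kk'\,u\T\diag(1,P_kP_{k'})u}{1-T^{-1}\Tr P_kP_{k'}} .
\end{equation}
By block inversion, $\Gamma(\lambda)$ is the lower right block of $\lambda R$. For $u=(-1,\nu\T)\T$,
\[
\lambda Ru=\begin{pmatrix}-\lambda-\bar x\T\Gamma(\lambda)\hnu\\ \Gamma(\lambda)\hnu\end{pmatrix}.
\]
Testing against $(0,\nu\T)\T$ gives the first pair of claims. The first coordinate of $\lambda Ru$ is $-k+o_P(1)$. So $\bar x\T\Gamma(\lambda)\hnu\approx k-\lambda=kT^{-1}\Tr P_k$, which gives the next claim. The last follows by subtracting the product of the first coordinates, $kk'+o_P(1)$, from \eqref{eq:two}.
\end{proof}

\begin{lemma}[The denominator]\label{lem:den}
We have $\|W\|\le3$, $q_4+q_2^2\le6T^{-1}\Tr W$ and $\beta^2\le6V$. The ratio $\hV/V$ is uniformly integrable, and $V/\hV=O_P(1)$. If $\|W\|=o(TV)$, then $\hV/V\to1$ in probability.
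\end{lemma}

\begin{proof}
The inequalities are clear for $N\le T$, where $W=P=I$. For $N>T$, the numbers $a$ and $b$ are the means of $p_j$ and $p_j(1-p_j)$ under the probability weights $p_j(1-p_j)/(Td)$. So $\|W\|\le3$. Since $(p-a)^2+a^2\ge p^2/2$, we have $W\succeq P^4/2+bP^2$. Since $p^2\le2p^2(1-p)^2+2p^4$, we have $q_2\le2b+2q_4$, and hence $q_2^2\le2bq_2+2q_4$. The inequalities follow.

Now $\hV=\nu\T W\nu+2\nu\T W\bar x+\bar x\T W\bar x$, and the middle term has variance at most $4\|W\|V/T$. Lemma~\ref{lem:qf}, with $B=W/(TV)$, gives uniform integrability and the last claim. It remains to bound $V/\hV$ along subsequences with $\|W\|\ge cTV$. There $\hV\ge cV(\sqrt T\,v\T\hnu)^2$, where $v$ is a leading unit eigenvector of $W$. By Lindeberg's theorem, $\sqrt T\,v\T\bar x$ is asymptotically standard normal. Hence $\limsup\Pr(|\sqrt T\,v\T\hnu|\le\varepsilon)\le\varepsilon$.
\end{proof}

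\section{Proofs}

\subsection{Proof for Theorem \ref{thm:law}}

Since $\theta_2\le\sqrt{\theta\theta_4}\le\sqrt{6\theta V}$, Lemma~\ref{lem:den} shows that the ratio in \eqref{eq:law} is $O_P(\sqrt{d\theta})$, with either $\hV$ or $V$ in the denominator. The theorem is therefore trivial if $\theta\to0$. Arguing along subsequences, we may assume that $\theta$ is bounded below. If $N\le T$, then $V\ge\theta$. If $N>T$, then $\beta\ge q_2\ge T/N$. So $N=O(T)$ implies that $V$ is bounded below, and the second claim follows from the first and Lemma~\ref{lem:den}.

Passing to a further subsequence, we are in one of the three cases below. The third forces $N/T\to\infty$, and it is the only one that uses fourth moments.

\subsubsection{Case $d\ge\delta$ and $\beta\ge\delta$, for a constant $\delta>0$}

As $V$ is bounded below and $\hV/V\to1$, it suffices to prove
\begin{equation}\label{eq:reg}
\nu\T w=\theta_2/d+o_P(1),\qquad \|w\|^2=V/d^3+o_P(1).
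\end{equation}
If $N\le T$, this is Lemma~\ref{lem:ridge} with $\Omega=0$, for which $\Gamma(\lambda)=\lambda S^{-1}=\lambda M$ and $k=\lambda/d$.

Let $N>T$. Take $\Lambda=\Sigma/\kappa$ and $\Omega=\Lambda^{-1}$, so that $P_1=P$. Order the eigenvalues $p_j$ of $P$ decreasingly. The eigenvalues of $P_2$ are $p_j/(2-p_j)\le p_j-p_j(1-p_j)/2$, so $\Tr P_2\le(1-d/2)T$. Moreover, $\sum_{j>T}p_j=\sum_{j\le T}(1-p_j)$, and these two sums add up to at least $Td$. Thus Lemmas \ref{lem:low}(a) and \ref{lem:ridge} apply. So w.h.p.\ $G\succeq cH$, and \eqref{eq:diff} gives $M\preceq CM_{1,2}$. Consequently, w.h.p.,
\begin{equation}\label{eq:bounds}
ZA=H,\qquad \|G^+\|+\|A\|+\|z\|+\|\Gamma(1)\|\le C .
\end{equation}
This step used only $d\ge\delta$. By \eqref{eq:diff} and \eqref{eq:bounds}, $\|w-M_{\lambda,\lambda'}\hnu\|\le C(\lambda+\lambda')$. Hence $\nu\T w$ and $\|w\|^2$ are within $C\lambda$ of $\nu\T M_{\lambda,2\lambda}\hnu$ and $\hnu\T M_{\lambda,2\lambda}M_{3\lambda,4\lambda}\hnu$, for small $\lambda$. By Lemma~\ref{lem:ridge}, these are, up to $o_P(1)$, a first and a mixed second difference quotient of
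\[
f(\lambda)=k\,\nu\T P_k\nu,\qquad h(\lambda,\lambda')=\frac{\av{kP_k\,k'P_{k'}}}{1-T^{-1}\Tr P_kP_{k'}} .
\]
We have $k(0)=1$ and
\[
\partial_\lambda k=(1-T^{-1}\Tr P_k^2)^{-1},\qquad k\,\partial_kP_k=-P_k(I-P_k),\qquad \partial_k(kP_k)=P_k^2 .
\]
For $k,k'\ge1$ all the denominators are at least $d$, and $\av{P_k}\le\theta+1$. So the derivatives of $f$ and $h$ up to order three are bounded for $\lambda,\lambda'\in[0,1]$, uniformly in $T$. Letting $T\to\infty$ and then $\lambda\to0$ gives $\nu\T w=f'(0)+o_P(1)$ and $\|w\|^2=\partial_\lambda\partial_{\lambda'}h(0,0)+o_P(1)$.

Clearly $f'(0)=\theta_2/d$. At $k=k'=1$, the numerator of $h$, its $k$-derivative and its mixed derivative equal $\av{P^2}$, $\av{P^3}$ and $\av{P^4}$. For the denominator they equal $d$, $ad$ and $-bd$. Therefore
\[
\partial_\lambda\partial_{\lambda'}h(0,0)=d^{-3}\bigl\{\av{P^4}-2a\av{P^3}+(2a^2+b)\av{P^2}\bigr\}=V/d^3,
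\]
which proves \eqref{eq:reg}.

\subsubsection{Case $d\to0$}

The ratio in \eqref{eq:law} tends to zero, so we must show that $SR\to0$. We prove that $w$ is almost a null vector of a matrix whose small eigenvalues carry almost none of $\nu$. Fix $\varepsilon\in(0,1/2)$.

\medskip\noindent\textbf{Step 1: $\|z\|\to\infty$.}
We have $\Tr P\ge(1-d)T$. So for large $T$ we can scale $\Lambda$ so that $\Omega=\Lambda^{-1}$ satisfies $\Tr P_1=(1-\varepsilon)T$, and then $P_1\preceq P$. Here $k(\varepsilon)=1$, and $k=k(2\varepsilon)\ge1$ satisfies $\Tr P_k\ge(1-2\varepsilon)T$. Since $P^2-P_1P_k\preceq(P-P_1)+(P-P_k)$, we get $T^{-1}\Tr P_1P_k\ge1-d-3\varepsilon$. By \eqref{eq:diff}, Lemma~\ref{lem:ridge} and \eqref{eq:kid},
\[
\|z\|^2\ge\hnu\T M_{\varepsilon,2\varepsilon}\hnu=\frac{\av{P_1P_k}}{1-T^{-1}\Tr P_1P_k}+o_P(1)\ge\frac1{d+3\varepsilon}-1+o_P(1).
\]
As $\varepsilon$ is arbitrary, $\|z\|\to\infty$ in probability.

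\medskip\noindent\textbf{Step 2: $w$ is almost a null vector.}
We now choose a different $\Omega$. If $N\le(1+\varepsilon)T$, take $\Omega=0$. Otherwise take $\Omega=\Lambda^{-1}$, scaled so that $\Tr(I+\Omega)^{-1}=(1+\varepsilon)T$; Lemma~\ref{lem:low}(a) then applies with $\delta=\varepsilon$. In both cases $\Tr(I+\Omega)^{-1}\le(1+\varepsilon)T$, and \eqref{eq:rep} gives $w\T\Omega w=O_P(\|z\|^2)$. By Cauchy--Schwarz,
\[
\|z\|^4=(\hnu\T w)^2\le\hnu\T(I+\Omega)^{-1}\hnu\cdot w\T(I+\Omega)w=O_P(\|w\|^2+\|z\|^2).
\]
With Step 1, this gives $\|z\|=o_P(\|w\|)$. Hence $w\T(\Omega+S)w=o_P(\|w\|^2)$.

\medskip\noindent\textbf{Step 3: conclusion.}
Apply Lemma~\ref{lem:ridge} to $\Omega+\varepsilon^2I$ with $\lambda=1$. Its hypothesis holds with $K=4/\varepsilon^2$. Cauchy--Schwarz and Step 2 give
\[
SR^2\le\{\varepsilon^2+o_P(1)\}\,\nu\T(\Omega+\varepsilon^2I+S)^{-1}\nu\le\theta\gamma+o_P(1),\qquad \gamma=\frac{k\varepsilon^2}{1+k\varepsilon^2}.
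\]
If $k\le2/\varepsilon$, then $\gamma\le2\varepsilon$. Otherwise $k\ge1+k\varepsilon^2$, and the equation for $k$ gives
\[
1-\frac\varepsilon2\le1-\frac1k=\frac1T\Tr\{(1+k\varepsilon^2)I+k\Omega\}^{-1}\le(1-\gamma)(1+\varepsilon).
\]
Again $\gamma\le2\varepsilon$. So $SR^2\le2\varepsilon\theta+o_P(1)$ for every $\varepsilon$, as required.

\subsubsection{Case $N>T$ and $\beta\to0$}

Here fourth moments are bounded and $d\to1$, so \eqref{eq:bounds} holds with $\Lambda=\Sigma/\kappa$. We have $q_2\le\beta$, $\av{P^4}\le\beta^2$ and $\av{P^2}=O(\beta)$, and hence $\av{P^3}=O(\beta^{3/2})$. It follows that $a=O(\beta)$ and $b=q_2+o(\beta)$, and so
\[
\hV=\|P^2\hnu\|^2+q_2\|P\hnu\|^2+o_P(\beta^2).
\]
Since $\beta^2/\hV=O_P(1)$, it suffices to prove
\begin{equation}\label{eq:goal}
\nu\T w=\theta_2+o_P(\beta),\qquad \|w\|^2=\|P^2\hnu\|^2+q_2\|P\hnu\|^2+o_P(\beta^2).
\end{equation}
The scale $\beta$ may tend to zero arbitrarily fast, so every error must be measured against it.

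\medskip\noindent\textbf{Step 1: two operators.}
Write $\|\xi\|_2=(\E\|\xi\|^2)^{1/2}$, and let $O_2$ denote a bound in this norm. A square-integrable random vector has \emph{bounded degree} if each term of its Hoeffding decomposition involves at most a fixed number of observations. For such vectors, orthogonality of the decomposition gives
\begin{equation}\label{eq:hoef}
\sum_t\|\xi-\E_t\xi\|_2^2\le C\|\xi\|_2^2,\qquad \Bigl\|\sum_tg_t\Bigr\|_2^2\le C\sum_t\|g_t\|_2^2\quad\text{if }\E_tg_t=0\text{ for all }t .
\end{equation}
For the second bound, note that a term indexed by a set of observations can occur in $g_t$ only if the set contains $t$. Define $\cL\xi\in\mathbb R^T$ and $\cN\xi\in\mathbb R^N$ by
\[
(\cL\xi)_t=\frac{x_t\T\E_t\xi}{\sqrt T},\qquad
\cN\xi=X\T\cL\xi-\xi=\frac1T\sum_t\bigl\{(x_tx_t\T-I)\E_t\xi-(\xi-\E_t\xi)\bigr\}.
\]
Both operators raise the degree by at most one. By \eqref{eq:hoef} and Lemma~\ref{lem:qf}(c), for every deterministic matrix $B$,
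\begin{equation}\label{eq:LN}
\|\cL\xi\|_2\le\|\xi\|_2,\qquad \|e\T\cL\xi\|_2\le\frac{C\|\xi\|_2}{\sqrt T},\qquad \|B\cN\xi\|_2\le\frac{C\|B\|_F\|\xi\|_2}{\sqrt T}.
\end{equation}
In particular, $P\cN$ multiplies $L^2$ norms by $O(\sqrt\beta)$, and $P^2\cN$ by $O(\beta)$. Put
\[
\xi_0=P\hnu=O_2(\sqrt\beta),\qquad \eta=P\cN\xi_0=O_2(\beta),\qquad w_0=PX\T\cL\xi_0=P\xi_0+\eta=O_2(\beta).
\]

\medskip\noindent\textbf{Step 2: comparing $X$ with $\cL$.}
Let $F$ be a function of $P$ with $0\preceq F\preceq P$. Let $\xi=\xi_0+\xi'$, where $\xi'=O_2(\beta)$ has bounded degree. We claim that, up to errors of the form $O(\beta)e+o_P(\beta)$,
\begin{equation}\label{eq:ons}
XF\xi\approx\cL(F\xi),\qquad XFX\T\cL\xi\approx\frac{\Tr F}{T}\,\cL\xi+\cL(FX\T\cL\xi).
\end{equation}
The trace term is an Onsager correction, as in message passing \citep{bayati}.

Write $XFX\T=T^{-1}(\Tr F)I+D^F+Q^F$, where $D^F$ is diagonal and $Q^F$ has zero diagonal. By Lemma~\ref{lem:qf}(c), $\|D^F\|_F=O_P(\sqrt\beta)$. For two such matrices $F$ and $F'$, let
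\[
\alpha_t=\frac{x_t\T FF'x_t}{T},\qquad \gamma_t=\sum_sQ^F_{ts}Q^{F'}_{ts}.
\]
The variable $\alpha_t$ has mean in $[0,\beta]$ and variance $O(\beta^2/T)$. So does $\gamma_t$, because given $x_t$ it has mean $(1-1/T)\alpha_t$ and variance at most $CT^{-3}\|Px_t\|^4$. Hence $\max_t|\alpha_t|$ and $\max_t|\gamma_t|$ are $O_P(\beta)$. Also, the vectors $\alpha/\sqrt T$ and $\gamma/\sqrt T$ have the form $O(\beta)e+o_P(\beta)$.

With $f=\cL\xi$, the $t$-th coordinates of the two errors in \eqref{eq:ons} are exactly
\[
\frac{x_t\T F(\xi-\E_t\xi)}{\sqrt T}\qquad\text{and}\qquad D^F_{tt}f_t+\sum_sQ^F_{ts}(f_s-\E_tf_s)-\frac1T\{\cL(F\xi)\}_t .
\]
The last term contributes $O_2(\beta/T)$. The other three terms are linear in $\xi$, so we treat $\xi'$ and $\xi_0$ separately. For $\xi'$, each gives a vector of norm $O_P(\beta^{3/2})$. This follows from Cauchy--Schwarz, \eqref{eq:hoef}, and the bounds on $\|D^F\|_F$, $\max\alpha_t$ and $\max\gamma_t$ with $F'=F$.

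For $\xi_0$, we have $\xi_0-\E_t\xi_0=Px_t/T$, and $f_s-\E_tf_s=Q^P_{ts}/\sqrt T$ for $s\ne t$. Two of the terms are therefore $\alpha_t/\sqrt T$ and $\gamma_t/\sqrt T$, with $F'=P$. Finally, $\E f_t^4\le C\beta^2/T^2$, so $\|D^Ff\|\le\|D^F\|_F\max_t|f_t|=O_P(\beta T^{-1/4})$. This proves \eqref{eq:ons}.

Take $F=P$, recall that $\Tr P=T$, and multiply by $H$. We obtain
\begin{equation}\label{eq:ons2}
ZP\xi=H\cL(P\xi)+o_P(\beta),\qquad ZP\cN\xi=H\cL(\xi+P\cN\xi)+o_P(\beta).
\end{equation}
We also have the exact identity
\begin{equation}\label{eq:ex}
Z\xi_0=H\cL\xi_0+HD^Pe,\qquad\text{where }\|D^Pe\|=O_P(\sqrt{\beta/T}).
\end{equation}

\medskip\noindent\textbf{Step 3: $w=w_0+o_P(\beta)$.}
Let $\Gamma_0=\lim_{\lambda\downarrow0}\Gamma(\lambda)=(I-AZ)\Lambda$. Then $0\preceq\Gamma_0\preceq\Gamma(1)$ and $\Gamma_0Z\T=0$. Since $\Lambda(I-P)=P$,
\[
A\T(I-P)=G^+ZP,\qquad \Gamma_0(I-P)=(I-AZ)P .
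\]
Both $P\bar x$ and $ZP\bar x$ are $O_P(\sqrt\beta)$, the latter by \eqref{eq:ex} with $\nu=0$. Hence $A\T\bar x$ and $\Gamma_0\bar x$ are $O_P(\sqrt\beta)$. We will also use $X\T f=Z\T f+(e\T f)\bar x$.

Let $\xi_1=\xi_0-\eta$ and $g=\hnu-\cN\xi_1$. Then $Pg=\xi_1+P\cN\eta$, so $\hnu-X\T\cL\xi_1=(I-P)g+P\cN\eta$. Multiplying by $A\T$ gives
\[
z-H\cL\xi_1=G^+ZPg+A\T P\cN\eta+(e\T\cL\xi_1)A\T\bar x=G^+ZPg+o_P(\beta).
\]
By \eqref{eq:ons2} and \eqref{eq:ex},
\[
ZPg=Z\xi_0-ZP\cN\xi_1=HD^Pe+H\cL(P\cN\eta)+o_P(\beta)=HD^Pe+o_P(\beta).
\]
Thus $w=A\cL\xi_1+AG^+D^Pe+o_P(\beta)$.

To discard the middle term, we show that $\|A\|^2=O_P(\sqrt T\beta)$. If $\sqrt T\beta\ge1/4$, this follows from \eqref{eq:bounds}. Otherwise $\|P\|^4\le T\beta^2<1/16$, so $\Lambda^2\preceq4P^2$ and $\|A\|^2\le4\|G^+\|^2\|XP^2X\T\|_F$. The claim then follows from $\E\|XP^2X\T\|_F^2\le CT(q_2^2+q_4)$. So the middle term is $O_P(\beta T^{-1/4})$, and
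\begin{equation}\label{eq:wA}
w=A\cL\xi_1+o_P(\beta).
\end{equation}

Next let $\xi_2=\xi_1-w_0$ and $w_1=P\xi_1+P\cN\xi_2$. Then $w_1-w_0=-P\eta-P\cN(\eta+w_0)=O_2(\beta^{3/2})$. By \eqref{eq:ons2},
\[
Zw_1=H\cL(\xi_2+w_1)+o_P(\beta)=H\cL\xi_1+o_P(\beta).
\]
With \eqref{eq:wA}, this gives $w=AZw_1+o_P(\beta)$. On the other hand, $\Lambda^{-1}=P^{-1}-I$ gives $\Lambda^{-1}w_1=X\T\cL\xi_2+w_0-w_1$. Therefore
\[
w_1-AZw_1=\Gamma_0\Lambda^{-1}w_1=(e\T\cL\xi_2)\Gamma_0\bar x+\Gamma_0(w_0-w_1)=o_P(\beta).
\]
Hence $w=w_0+o_P(\beta)$.

\medskip\noindent\textbf{Step 4: mean and volatility.}
By \eqref{eq:LN},
\[
\nu\T w_0=\theta_2+\nu\T P^2\bar x+\nu\T P\cN\xi_0=\theta_2+O_2(\beta/\sqrt T).
\]
This is the first half of \eqref{eq:goal}. If $\xi$ is symmetric in the observations and has bounded degree, then \eqref{eq:hoef} shows that $\xi/\|\xi\|_2$ is stable, with companions $\E_t\xi/\|\xi\|_2$. For two such vectors, Lemma~\ref{lem:lln} gives
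\begin{equation}\label{eq:iso}
(\cL\xi)\T\cL\xi'=\xi\T\xi'+o_P(\|\xi\|_2\|\xi'\|_2).
\end{equation}

Fix $K>0$, and obtain $P_*$ from $P$ by setting the eigenvalues above $\sqrt{K\beta}$ to zero. Let $f=\cL\xi_0$. Apply \eqref{eq:ons} with $\xi=\xi_0$ and $F=P_*^2/\sqrt{K\beta}$, and multiply on the left by $\sqrt{K\beta}f\T$. The errors become $o_P(\beta^2)$, because $f=O_2(\sqrt\beta)$ and $e\T f=O_2(\sqrt{\beta/T})$. The vectors $P_*^2\xi_0$ and $P_*^2X\T f$ are $O_2(\beta^{3/2})$. So \eqref{eq:iso} yields
\begin{align*}
f\T XP_*^2\xi_0&=\|P_*\xi_0\|^2+o_P(\beta^2),\\
\|P_*X\T f\|^2&=T^{-1}(\Tr P_*^2)\|\xi_0\|^2+\xi_0\T P_*^2X\T f+o_P(\beta^2)\\
&=T^{-1}(\Tr P_*^2)\|\xi_0\|^2+\|P_*\xi_0\|^2+o_P(\beta^2).
\end{align*}
For the remaining eigenvalues, $q_2-T^{-1}\Tr P_*^2=T^{-1}\|P-P_*\|_F^2\le q_4/(K\beta)\le\beta/K$. By \eqref{eq:LN},
\[
(P-P_*)X\T f=(P-P_*)\xi_0+O_2(\beta/\sqrt K),
\]
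with a constant that does not depend on $K$. The vectors $P_*X\T f$ and $(P-P_*)X\T f$ are orthogonal and sum to $w_0$. Letting $T\to\infty$ and then $K\to\infty$ gives $\|w_0\|^2=\|P\xi_0\|^2+q_2\|\xi_0\|^2+o_P(\beta^2)$. This proves \eqref{eq:goal} and Theorem~\ref{thm:law}.\qed

\subsection{Proof for Theorem \ref{thm:mom}}

As $\epsilon\to0$ we have $\kappa\to1$, $p_1\sim\sqrt\epsilon$, and $p_j\sim\epsilon$ for $j>1$. So $d\to1$, and $a$, $b$ and $\theta_2$ are all asymptotic to $\epsilon$. The first eigenvalue of $W$ is asymptotic to $2\epsilon^2$ and the others to $\epsilon^3$. Hence $V\sim3\epsilon^2$, and Lemma~\ref{lem:den} gives the limit $1/\sqrt3$.

Let $n=N-1$, let $Y$ be the $T\times n$ matrix $(y_{tj})_{j>1}$, and put $\cK=YY\T/n$ and $g=H\cK e$. We first show that $SR\to0$ in probability whenever
\begin{equation}\label{eq:fail}
\|g\|/\sqrt\epsilon\to\infty\ \text{in probability},\qquad g\T\cK g=O_P(\|g\|^2).
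\end{equation}
Take $\Lambda=\Sigma$, and let $h$ be the first column of $Z$. Then $\|h\|=O_P(1)$, and $h\T v=O_P(\|v\|/\sqrt T)$ for any function $v$ of $Y$. With $G_0=H\cK H$, we have $G=G_0+\sqrt\epsilon\,hh\T$ and $Z\Lambda\hnu=g+\sqrt\epsilon\,\hnu_1h$. By Lemma~\ref{lem:low}(a), $G_0\succeq cH$ w.h.p., so $\|G^+-G_0^+\|=o_P(1)$. Therefore
\[
\zeta:=(G^+)^2Z\Lambda\hnu=(G_0^+)^2g+o_P(\|g\|).
\]
By Jensen's inequality, $\|(G_0^+)^2g\|\ge\|g\|\,(\|g\|^2/g\T\cK g)^2$. So $\|g\|=O_P(\|\zeta\|)$. Since $w=\Lambda Z\T\zeta$,
\[
\nu\T w=\sqrt\epsilon\,h\T\zeta=o_P(\sqrt\epsilon\,\|g\|),\qquad \|w\|^2\ge\epsilon\,\zeta\T G_0\zeta\ge c\,\epsilon\|\zeta\|^2 .
\]
Thus $SR\to0$. It remains to arrange \eqref{eq:fail}. Let $Q$ be the off-diagonal part of $\cK$.

\medskip\noindent\textbf{Part (a).}
Fix $T$ and let $n\to\infty$. Then $\cK\to I$ in probability and $\sqrt n\|Q\|=O_P(1)$. The variables $\Delta_j=Y_{1j}^2-Y_{2j}^2$ are i.i.d.\ and symmetric, with infinite variance. Condition on the positions and values of those with $|\Delta_j|>K$. The remaining part of $n^{-1/2}\sum_j\Delta_j$ is asymptotically normal with variance $\E[\Delta_1^2;|\Delta_1|\le K]$, which is as large as we please. So $\sqrt n|\cK_{11}-\cK_{22}|\to\infty$ in probability. Since
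\[
\sqrt2\|g\|\ge|g_1-g_2|\ge T^{-1/2}|\cK_{11}-\cK_{22}|-2\|Q\|,
\]
we get $\|g\|/\sqrt\epsilon\to\infty$ in probability. Choosing $n$ large enough for each $T$ gives \eqref{eq:fail}.

\medskip\noindent\textbf{Part (b).}
Let $\pi=\sqrt\epsilon+T^{-1/2}$, so that $\pi\to0$, $\pi/\epsilon\to\infty$ and $T\pi\to\infty$. Choose a subsequence $(T_k,n_k,\pi_k)$ so sparse that
\[
\sum_k\pi_k\le\tfrac12,\qquad n_{k-1}\le\pi_kn_k,\qquad n_{k+1}\ge kT_kn_k .
\]
Let $y$ be symmetric, with $\Pr(y^2=n_k)=\pi_k/n_k$ for each $k$. Place the remaining mass at the value $y^2\le1$ that makes $\E y^2=1$.

At stage $k$, w.h.p.\ no entry of $Y$ has square above $n_k$. So we may set such entries to zero when checking \eqref{eq:fail}. Drop the index $k$. The entries now have variance $\sigma^2\le1$ and fourth moment in $[\pi n,3\pi n]$. Write $\cK=\sigma^2I+D+Q$. The entries $D_{tt}$ are i.i.d., and each is a sum of independent centered terms bounded by one. Hence $\E D_{tt}^2\asymp\pi$ and $\E D_{tt}^4\le C\pi$. Chebyshev's inequality gives $\|HDe\|^2\ge c\pi$ w.h.p. Also $\E\|Qe\|^2\le\epsilon=o(\pi)$. Therefore $g=H(De+Qe)$ satisfies $\|g\|^2\ge c\pi$ w.h.p.

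The law of $Y$ is unchanged by flipping the signs of rows. This gives $\E\,e\T\cK e\le1$ and
\[
\E\,e\T D\cK De=\E\,\cK_{11}D_{11}^2\le C\pi,\qquad
\E\,e\T Q\cK Qe=\tfrac1T\E\Tr Q\cK Q\le\epsilon\,\E\cK_{11}^2+\epsilon^2 .
\]
Since $g=De+Qe+O_P(\sqrt\pi)e$, we conclude that $g\T\cK g=O_P(\pi)$. This proves \eqref{eq:fail}.\qed

\subsection{Proofs for Theorem \ref{thm:ceil} and Theorem \ref{thm:eff}}

Let $\rho_T=N/T>1$ and $\chi=1/\{\rho_T(\rho_T-1)\}$. Define
\[
\Psi(s)=1-2as+(2a^2+b)s^2 .
\]
The eigenvalues of $W$ are $p_j^4\Psi(1/p_j)$. Substituting $q_3=q_2-ad$ and $q_4=q_2-2ad+bd$ shows that $T^{-1}\Tr W=\Psi(1)-d$. The ceiling rests on the following inequality, which holds for every finite $N>T$ and every $\Sigma$.

\begin{lemma}[Extremal inequality]\label{lem:ext}
For all $s\ge1$, $\Psi(s)\ge d(1+\chi)$. Moreover, $\Psi(1)\ge d(1+\chi)+\{a(1-a)-b\}^2$.
\end{lemma}

\begin{proof}
Use the probability weights $\pi_j=p_j(1-p_j)/(Td)$. Then $a=\sum_j\pi_jp_j$ and $b=\sum_j\pi_jp_j(1-p_j)$, so $0<b\le a(1-a)$. Since $\sum_jp_j=T$,
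\[
\sum_j\pi_j\frac{p_j}{1-p_j}=\frac1d-1,\qquad \sum_j\pi_j\frac{1-p_j}{p_j}=\frac{\rho_T-1}{d}-1 .
\]
By Cauchy--Schwarz, these sums are at least $a^2/b$ and $(1-a)^2/b$ respectively. Hence
\begin{equation}\label{eq:uv}
d\le u:=\frac b{b+a^2}\le1-a,\qquad \frac d{\rho_T-1}\le v:=\frac b{b+(1-a)^2}\le a .
\end{equation}
The function $\Phi(x,y)=x+y^2/(x+y)=x+y-xy/(x+y)$ is symmetric, and strictly increasing in each positive argument. So
\[
d(1+\chi)=\Phi\Bigl(d,\frac d{\rho_T-1}\Bigr)\le\Phi(u,v).
\]

Suppose first that $a\le1/2$. Then
\[
\frac v{u+v}=\frac{b+a^2}{2b+a^2+(1-a)^2}\le a,
\]
because this inequality is equivalent to $(1-2a)\{a(1-a)-b\}\ge0$. Together with $v\le a$, it gives $\Phi(u,v)\le u+a^2$. Completing the square and using $a^2+b\le1$, we find for $s\ge1$ that
\[
\Psi(s)=u+a^2s^2+\frac{\{(a^2+b)s-a\}^2}{a^2+b}\ge\Phi(u,v)+\{(a^2+b)s-a\}^2 .
\]
This proves both claims when $a\le1/2$. At $s=1$ it reads
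\[
a^2+(1-a)^2+b\ge\Phi(u,v)+\{a(1-a)-b\}^2 .
\]
This is an inequality in the two numbers $a$ and $b$, and it is invariant under $a\mapsto1-a$. It therefore also holds for $a>1/2$. In that range $2a^2+b>a$, so $\Psi$ is increasing on $[1,\infty)$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ceil}]
We have $\overline{SR}^{\,2}=\theta^2/\{\theta+\chi(1+\theta)\}\ge\theta-\chi(1+\theta)$. So along subsequences with $N/T\to\infty$, the bound follows from $SR\le\sqrt\theta$. We may thus assume that $N=O(T)$ and $\theta>0$. By Theorem~\ref{thm:law}, $SR=\theta_2\sqrt{d/V}+o_P(1)$. Lemma~\ref{lem:ext} gives $\nu\T W\nu\ge d(1+\chi)\theta_4$. Since $\theta\theta_4\ge\theta_2^2$ and $\theta_2\le\theta$,
\begin{equation}\label{eq:chain}
\frac V{d\,\theta_2^2}\ge\frac{1+\chi}\theta+\frac{\Psi(1)-d}{d\,\theta_2^2}\ge\frac{1+\chi}\theta+\frac\chi{\theta^2}=\overline{SR}(\theta,\rho_T)^{-2}.
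\end{equation}
This proves the bound.

Suppose that the ceiling is attained, with $\liminf\theta>0$ and $\rho_T\to\rho\in(1,\infty)$. Then \eqref{eq:chain} forces $\theta_2/\theta\to1$ and $\Psi(1)-d(1+\chi)\to0$. Pass to a subsequence along which $a$, $b$ and $d$ converge, and use the same letters for their limits. As $\Psi(1)\ge1/2$, we have $d>0$. Lemma~\ref{lem:ext} gives $b=a(1-a)$, so
\[
\Phi\Bigl(d,\frac d{\rho-1}\Bigr)=\Psi(1)=1-a(1-a)=\Phi(1-a,a).
\]
By \eqref{eq:uv} and strict monotonicity, $d=1-a$ and $d/(\rho-1)=a$. Hence $d=1-1/\rho$, that is, $q_2\to1/\rho$.

Conversely, suppose that $q_2\to1/\rho$. Then $T^{-1}\sum_j(p_j-1/\rho_T)^2\to0$, so $q_k\to\rho^{1-k}$. This gives $a\to1/\rho$ and $b\to(\rho-1)/\rho^2$, and hence $\Psi(1)-d(1+\chi)\to0$. If also $\theta_2/\theta\to1$, then $\theta_3/\theta$ and $\theta_4/\theta$ tend to one, so $\nu\T W\nu=\theta\Psi(1)+o(1)$. Both inequalities in \eqref{eq:chain} are then asymptotic equalities.
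\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Let $V_0=d\,\theta_2^2/\theta$. By Theorem~\ref{thm:law}, $SR/\sqrt\theta\to1$ in probability if and only if $\hV/V_0\to1$ in probability.

Suppose that this holds. Since $V/\hV=O_P(1)$, the ratio $V/V_0$ is bounded. So $\hV/V_0$ is uniformly integrable by Lemma~\ref{lem:den}, and its mean $V/V_0$ tends to one. By Lemma~\ref{lem:ext}, $\nu\T W\nu\ge d\,\theta_4\ge V_0$. It follows that $d\,\theta_4/V_0\to1$ and $T^{-1}\Tr W=o(V_0)$. The former is the first condition in \eqref{eq:eff}. The latter gives the other two, since $q_4+q_2^2\le6T^{-1}\Tr W$.

Conversely, assume \eqref{eq:eff}. Then $d\to1$ and $b\le a\le q_2/d=o(\theta_2)$. We have $-2aP^2\preceq W-P^4\preceq3aP^2$ and $\av{P^2}=O(\theta_2)$. Hence $\hV=\|P^2\hnu\|^2+o_P(\theta_2^2)$. Finally, $\E\|P^2\bar x\|^2=q_4=o(\theta_2^2)$, so $\hV=\theta_4+o_P(\theta_2^2)=V_0\{1+o_P(1)\}$.
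\end{proof}

\end{document}
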